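# Hiding and Extracting a Repeated Secret in Differentially Private Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private language models are tested by planting a secret in many training examples and asking whether the model remembers it. Group privacy says little about this test, and it is tight on worst-case data. We ask how many repetitions DP-SGD tolerates when the secret resembles the text around it. Let a random secret of $m$ tokens be planted at random positions in $k$ examples of $N$ independent tokens, and let $\mu$ be the Gaussian privacy parameter of training. We prove that for every architecture, loss and optimizer, the squared Hellinger distance between training with and without the secret is $O(k^2\mu^2m/N)$ on average, even if all checkpoints are published. This improves on group privacy by a factor of order $\sqrt{N/m}$ in $k$. We also give a matching polynomial-time attack. For uniform tokens from a vocabulary of size $V$, under mild size conditions, extraction takes
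$$k=\Theta\Big(\mu^{-1}\sqrt{N/m+m\log V}\Big)$$
repetitions. The most vulnerable secrets thus have intermediate length, and need only $\Theta((N\log V)^{1/4}/\mu)$ repetitions. The protection does not follow from differential privacy alone.

## 1 Introduction

Differential privacy (DP) protects one training example, but a name or a diagnosis may occur in hundreds of examples. Hoory et al. (2021) examined this situation for a private BERT model. They inserted a short random sequence, called a canary, at random locations in the training examples, and measured its exposure as a function of the number of repetitions. Their private model leaked much less than a non-private one, even at 100,000 repetitions.

The privacy guarantee does not predict such behavior. If training has Gaussian privacy parameter $\mu$ for one example, it has parameter about $k\mu$ for $k$ examples. It therefore permits detection of a secret once $k$ is about $1/\mu$. Anything beyond this could be an accident of the architecture.

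There is, however, a feature of the experiment that group privacy ignores. The canary is a small part of a long example, and DP-SGD computes and clips each gradient while looking at that example alone. If the canary resembles its surroundings, the example does not show which of its passages is the repeated one. This suggests a question: *how many times can such a secret be repeated before some model trained by DP-SGD can reveal it?*

In this work we answer the question up to constant factors. The governing quantity is
$$a=k^2\mu^2\,m/N .$$
When $a$ is small, no model can reliably detect the secret (Section 3). Once $k^2\mu^2$ exceeds a constant times the entropy of the secret, the best extraction probability is $\Theta(\min\{1,a\})$, a quadratic law in the number of repetitions (Sections 4 and 5). Short secrets are hard to locate and long secrets are hard to transmit, and the two costs add.

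The main technical difficulty is feedback. DP-SGD revisits the same examples, and the model can tell them where to look next. Feedback has a real effect: for the most vulnerable length, it lowers the number of repetitions needed from at least order $N^{1/2}$ to order $N^{1/4}$, ignoring logarithms and $\mu$. We control it by splitting the noise among the examples that contain the secret, which turns training into a communication protocol with small information cost.

## 2 Previous Work

We first review guarantees for repeated data, and then the tools that we borrow from communication complexity and adaptive search.

### 2.1 Protecting Repeated Data

We use the usual abstraction of DP-SGD (Abadi et al., 2016), with the clipping norm scaled to one.

**Definition 1** (Training run). *A run has $T$ steps, sampling rate $q\in(0,1]$ and noise multiplier $\sigma\ge1$. At step $t$ it chooses a map $g_t$ from examples to the unit ball of $\mathbb R^d$, and releases*
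$$Y_t=\sum_{i=1}^n \xi_{it}\,g_t(x_i)+\mathcal N(0,\sigma^2 I),$$
*where the $\xi_{it}$ are independent Bernoulli$(q)$ variables. The map $g_t$ may depend arbitrarily on $Y_1,\dots,Y_{t-1}$ and on public coins. The view $Y$ consists of the coins and all the $Y_t$. The run is non-adaptive if each $g_t$ depends only on the coins. We write*
$$\mu=q\sqrt T/\sigma .$$

For $q=1$ the run satisfies $\mu$-Gaussian DP (Dong et al., 2022). For many steps with a small sampling rate, its limiting Gaussian DP guarantee lies between $\mu$ and $1.32\mu$ (Bu et al., 2020). Roughly, $\epsilon\approx\mu\sqrt{2\log(1/\delta)}$.

Ganesh (2024) gave the tight worst-case group guarantee for such runs. Stock et al. (2022), Hayes et al. (2023) and Swanberg et al. (2025) bound reconstruction using the prior uncertainty of the secret, and Ganesh et al. (2025) calibrate training to secrets that occur in several examples. For a uniform secret, combining prior uncertainty with group privacy prevents extraction up to $k$ of order $\sqrt{m\log V}/\mu$. That bound does not improve with the example length $N$. The term $N/m$ is, to our knowledge, new, as is the attack showing that the two terms together are tight.

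Canaries and exposure are due to Carlini et al. (2019). The effect of repetition has been measured by Kandpal et al. (2022) and, under DP-SGD, by Hoory et al. (2021), Noor et al. (2026) and Zhao et al. (2026).

### 2.2 Finding a Common Element

Detecting a shared passage resembles multiparty set disjointness. We use the cut-and-paste method of Bar-Yossef et al. (2004) and an inequality of Jayram (2009). Our combination of these with a data processing inequality follows Braverman et al. (2016). Their theorem loses a factor equal to the largest likelihood ratio between the two input distributions, which here is at least $V^m/N$. We avoid that loss by averaging over the secret.

Splitting Gaussian noise among parties is a standard device (Dwork et al., 2006), and Hoory et al. (2021, Eq. 3) use it to account for sharded training. We split it in a way that retains the benefit of subsampling.

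Our attack uses content-based anchors (Manber, 1994). It then eliminates candidates in rounds of geometrically decreasing cost, an idea found in sparse set disjointness (Håstad and Wigderson, 2007) and distilled sensing (Haupt et al., 2011).

## 3 Protecting a Repeated Secret

In this section we formulate the problem, simulate training by a protocol, and bound what any run reveals. Logarithms are natural unless marked otherwise. We write $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. The standard facts (F1)–(F6) are collected in Appendix A.

### 3.1 Problem Formulation

Fix a joint distribution, on a finite set, of an example $x$ and a secret $s$. Let $P$ be the law of $x$, and $P_s$ its law given $s$. Among the $n$ training examples, $k$ are *hosts*. We compare two experiments:

(i) A secret $s$ is drawn, and the hosts are independent draws from $P_s$. Given $s$, the view has law $\mathbb P_s$.

(ii) The hosts are independent draws from $P$. The view has law $\mathbb P_0$.

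The other examples are arbitrary, provided that they are independent of the secret and the hosts. Throughout this section we condition on them, so the adversary may know them.

Let $\eta$ be the least constant such that
$$I(s;Z)\le\eta\, I(x;Z)\quad\text{for every Markov chain } s\to x\to Z. \tag{1}$$
This strong data processing constant measures how well the secret blends in. We have two cases in mind.

**The window model.** The example has $N$ i.i.d. tokens, and $s$ is its length-$m$ window at an independent uniform position $J$, where $1\le m\le N/2$. Equivalently, a host is a fresh example with $s$ written over a random window. In the *uniform* window model, tokens are uniform over a vocabulary of size $V$.

**The fact model.** There are $r$ i.i.d. facts $u_1,\dots,u_r$, such as names or identifiers, and $s=u_J$ for an independent uniform $J$. The example is an arbitrary randomized function of $(u_1,\dots,u_r)$. Its tokens may be strongly dependent, and need not quote the facts verbatim.

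**Lemma 1.** *In the window model, $\eta\le m/(N-m+1)\le 2m/N$. In the fact model, $\eta\le1/r$.*

*Proof.* Generate $Z$ from $x$, so that $J$ is independent of $(x,Z)$. Let $w_j$ be the window at position $j$. Since $s$ is independent of $J$,
$$I(s;Z)\le I(s;Z\mid J)=\frac1{N-m+1}\sum_j I(w_j;Z).$$
Windows whose positions agree modulo $m$ are independent. By (F4), each of the $m$ residue classes contributes at most $I(x;Z)$ to the sum. The same argument in the fact model gives $I(s;Z)\le I(u_1,\dots,u_r;Z)/r\le I(x;Z)/r$. □

### 3.2 Splitting the noise among the hosts

Give host $x_i$ to player $i$, for $i=1,\dots,k$. Put $p=\max\{q,1/k\}$ and $\rho=q/p$. The players simulate step $t$ on a public blackboard as follows.

1. Publicly draw the contribution $U_t$ of the non-hosts.
2. Publicly draw a set $A_t$ that contains each player independently with probability $p$. Let $b=|A_t|$.
3. Each $i\in A_t$ privately draws $\beta_{it}\sim\text{Bernoulli}(\rho)$ and writes
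$$Z_{it}=\beta_{it}\,g_t(x_i)+\mathcal N\big(0,(\sigma^2/b)I\big).$$
4. Set $Y_t=U_t+\sum_{i\in A_t}Z_{it}$. If $b=0$, add publicly drawn $\mathcal N(0,\sigma^2I)$ noise instead.

Each host is included with probability $p\rho=q$, and the noise variances sum to $\sigma^2$. The simulation is therefore exact, and $Y$ is a function of the blackboard transcript $\Pi$, in which we include the public coins.

The two sampling stages matter when $qk<1$. Announcing the whole batch would lose privacy amplification, while splitting the noise among all $k$ players would leave each with too little of it.

Let $\Pi^*$ be the transcript law obtained by setting every $\beta_{it}$ to zero. It does not depend on the hosts.

**Lemma 2.** *For all fixed hosts,*
$$\mathrm{KL}\big(\mathrm{law}(\Pi\mid x_1,\dots,x_k)\,\big\|\,\Pi^*\big)\le15k^2\mu^2 .$$
*Consequently $I(x_1,\dots,x_k;\Pi)\le15k^2\mu^2$ under any distribution of the hosts. If $qk\ge1$, then $15$ can be replaced by $1$.*

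*Proof.* By the chain rule, the divergence is the expected sum of the divergences of the messages $Z_{it}$ from $\mathcal N(0,(\sigma^2/b)I)$. Public draws contribute nothing.

If $qk\ge1$, then $\rho=1$ and $b\sim\mathrm{Bin}(k,q)$. By (F5), each message contributes at most $b/(2\sigma^2)$. One step thus contributes at most
$$\frac{\mathbb E\,b^2}{2\sigma^2}\le\frac{q^2k^2+qk}{2\sigma^2}\le\frac{q^2k^2}{\sigma^2}.$$

If $qk<1$, then $\rho=qk$ and $b\sim\mathrm{Bin}(k,1/k)$. By (F1) and (F5), each message contributes at most
$$\rho^2(e^{b/\sigma^2}-1)\le\rho^2(e^b-1)/\sigma^2,$$
where we used convexity and $\sigma\ge1$. Moreover,
$$\mathbb E\big[b(e^b-1)\big]=e\Big(1+\frac{e-1}k\Big)^{k-1}-1\le e^e-1<15 .$$
One step thus contributes at most $15q^2k^2/\sigma^2$. Summing over the $T$ steps proves the first claim, and (F3) gives the second. □

### 3.3 Bounding the leakage

Fix $s$. For $B\subseteq[k]$, let $\Pi^s_B$ be the transcript law when the hosts in $B$ are drawn from $P_s$ and the rest from $P$, all independently. The law $\Pi_\emptyset$ does not depend on $s$.

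**Lemma 3** (Jayram, 2009). $\;H^2(\Pi^s_{[k]},\Pi_\emptyset)\le3.5\sum_{i=1}^kH^2(\Pi^s_{\{i\}},\Pi_\emptyset)$.

For completeness, Appendix B gives the proof in our setting. We can now state the guarantee.

**Theorem 1.** *Every run satisfies*
$$\mathbb E_s\,H^2(\mathbb P_s,\mathbb P_0)\le27\,\eta\,k^2\mu^2 .$$
*If $qk\ge1$, then $27$ can be replaced by $1.75$.*

*Proof.* Draw all hosts independently from $P$ and run the protocol. For a fixed $i$, also draw $s_i$ from the conditional law of the secret given $x_i$, using fresh randomness.

Then $s_i$ has the law of the secret. Conditioned on $s_i=s$, host $i$ has law $P_s$ and the other hosts are unaffected. So $\Pi$ has conditional law $\Pi^s_{\{i\}}$ and unconditional law $\Pi_\emptyset$. Also, $s_i\to x_i\to\Pi$ is a Markov chain. By (F1), (F3) and (1),
$$\mathbb E_s\,H^2(\Pi^s_{\{i\}},\Pi_\emptyset)\le\tfrac12I(s_i;\Pi)\le\tfrac\eta2\,I(x_i;\Pi).$$
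The hosts are independent in this experiment, so (F4) and Lemma 2 give
$$\sum_iI(x_i;\Pi)\le I(x_1,\dots,x_k;\Pi)\le15k^2\mu^2 .$$
Since $Y$ is a function of $\Pi$, we have $H^2(\mathbb P_s,\mathbb P_0)\le H^2(\Pi^s_{[k]},\Pi_\emptyset)$. Averaging Lemma 3 over $s$ gives the constant $3.5\cdot15/2<27$, or $3.5/2$ when $qk\ge1$. □

By (F2), every score $F(s,Y)\in[0,1]$ therefore satisfies
$$\Big|\sqrt{\mathbb EF}-\sqrt{\mathbb E_0F}\Big|\le k\mu\sqrt{54\eta}, \tag{2}$$
where under $\mathbb E_0$ the view has law $\mathbb P_0$ and is independent of $s$.

The test of Hoory et al. (2021) gives the model slightly more information. It shows the model an actual host, with one designated token of the canary masked, and asks for a ranking of the $V$ candidates. The exposure is $\log_2V-\log_2\mathbb E[\text{rank}]$. Blind guessing has exposure of about one bit.

**Corollary 1.** *In the uniform window model, let $a=k^2\mu^2m/N$. For every run:*

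*(a) any guess $\hat s(Y)$ is correct with probability at most $2V^{-m}+216a$;*

*(b) if $2\mu+15\sqrt a<1$, the exposure is at most $1-2\log_2(1-2\mu-15\sqrt a)$.*

*Proof.* By Lemma 1, the right side of (2) is at most $\sqrt{108a}$. For (a), take $F=\mathbf 1[\hat s=s]$, for which $\mathbb E_0F\le V^{-m}$.

For (b), take $F=\text{rank}/V$. First remove the displayed host from training. On any fixed dataset, the chain rule and (F5) bound the KL divergence between the two views by $Tq^2(e^{1/\sigma^2}-1)\le2\mu^2$. By (F1) and (F2), $\sqrt{\mathbb EF}$ changes by at most $\sqrt2\mu$.

The displayed host and its planted position are now independent of the view given $s$. Average over them, and apply (2) to the other $k-1$ hosts. Under $\mathbb E_0$ the rank is uniform, so $\mathbb E_0F\ge1/2$. Hence, in the original experiment,
$$\sqrt{\mathbb EF}\ge\big(1-2\mu-\sqrt{216a}\big)/\sqrt2 . \qquad\square$$

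**The size of the gain.** For full batches, group privacy gives $H^2\le1-e^{-k^2\mu^2/8}$, which is about $k^2\mu^2/8$ when small. Theorem 1 gives $1.75\,\eta k^2\mu^2$. For a two-token secret at the same small leakage, this allows about 3 times as many repetitions when $N=256$, and 17 times as many when $N=8192$.

### 3.4 Accounting for the length of the secret

Theorem 1 weakens as the secret grows. A long secret is instead protected by its entropy, and without feedback the two protections multiply.

**Theorem 2.** *In the uniform window model, any guess $\hat s(Y)$ is correct with probability at most*
$$\frac{15k^2\mu^2+\log2}{m\log V}.$$
*For a non-adaptive run, it is correct with probability at most*
$$\frac{30k^2\mu^2}{N\log V}+\frac{\log2}{m\log V}.$$

*Proof.* Lemma 2 gives $I(s;Y)\le I(x_1,\dots,x_k;\Pi)\le15k^2\mu^2$, and (F6) gives the first bound.

In a non-adaptive run, the collection $W$ of public draws is independent of the secret and the hosts. The message sequences $Z_i=(Z_{it})_t$ are independent given $(s,W)$. By (F4) and (1),
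$$I(s;\Pi)\le\sum_iI(s;Z_i\mid W)\le\eta\sum_iI(x_i;Z_i\mid W).$$
By (F3), the last sum is at most the expected total divergence of the messages from pure noise. Lemma 2 bounds this by $15k^2\mu^2$. Now use $\eta\le2m/N$ and (F6). □

## 4 Attack Setup

We next construct a run that meets these bounds. We work in the uniform window model, with independent uniform non-hosts. The attacker knows the numerical parameters, but knows none of the examples and does not know which are hosts. For a sufficiently large absolute constant $C$, we assume
$$V\ge\max\{N,C\},\qquad nN\le V^{\lceil m/2\rceil},\qquad\min\{k,T\}\ge C\log(nV). \tag{3}$$
The middle condition says that half of the secret is expected to occur at most once by chance.

**Counting phases.** The attack consists of counting phases. In a phase of length $T'$ and cap $L\ge1$, each example proposes a set of at most $L$ *keys*. The vector $g_t(x)$ is the indicator of that set divided by $\sqrt L$. It is the gradient of a linear loss, and clipping leaves it unchanged. We estimate the number $c(w)$ of examples proposing key $w$ by
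$$\hat c(w)=\frac{\sqrt L}{qT'}\sum_{t\text{ in the phase}}Y_t(w).$$

**Parameters.** Let $\ell$ be the least integer with $V^\ell\ge nN$. Then $1\le\ell\le\lceil m/2\rceil$ and $V^\ell\le(nV)^2$. Call a string of $\ell$ tokens a *gram*. For a large absolute constant $C_0$, chosen before $C$, put
$$\theta=\min\{10,a/C_0\},\qquad\pi=\min\{1,\theta/m\}.$$
Let $D\ge0$ be the least integer with $4^D\ge N\pi$, and set
$$L_j=1000\cdot4^{D-j},\qquad T_j=\lceil2^{-j}T/8\rceil .$$

**The attack.** There are four stages.

1. *Sample.* Publicly put each gram into $S_0$ independently with probability $\pi$.
2. *Eliminate.* For $j=0,\dots,D-1$, run a phase of length $T_j$ and cap $L_j$. An example proposes its distinct grams in $S_j$, unless there are more than $L_j$, in which case it proposes nothing. Let $S_{j+1}=\{w\in S_j:\hat c(w)\ge0.3k\}$.
3. *Choose an anchor.* Run one more such phase with $S_D$, cap $L_D=1000$ and length $\lfloor T/4\rfloor$. Let $w^*$ be the gram with the largest estimate.
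4. *Read.* Run a phase of length $\lfloor T/4\rfloor$ and cap $2m+1$. An example whose first occurrence of $w^*$ starts at position $i$ proposes the pairs $(o,x[i+o])$ for $|o|\le m$, omitting positions outside the example. Examples without $w^*$ propose nothing. Output the tokens of the pairs whose estimate is at least $k/2$, ordered by offset.

Elimination takes at most $T/4+D\le T/2$ steps by (3), so the attack fits in $T$ steps. Unused steps have $g_t=0$. Its dimension and running time are polynomial in $n$, $V$ and $T$.

## 5 Results

We first prove that the attack succeeds, and then combine it with the bounds of Section 3.

### 5.1 Extracting the Secret

**Theorem 3.** *Assume (3) and $k^2\mu^2\ge Cm\log V$. The attack outputs $s$ with probability $\Omega(\min\{1,a\})$. If also $a\ge C$, it does so with probability at least $2/3$.*

*Proof.* We show that $S_0$ contains a gram of $s$ with the required probability. Given this event, we bound four sources of failure by $1/20$ each.

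*Accuracy of a phase.* Condition on the data and on all earlier phases, and put $\mu'=q\sqrt{T'}/\sigma$. Then $\hat c(w)$ has the law of
$$\frac{\mathrm{Bin}(c(w)T',q)}{qT'}+\mathcal N(0,L/\mu'^2).$$
If $c(w)\le2k$, the Gaussian tail bound and Bernstein's inequality, each at deviation $k/10$, give
$$\Pr\big[|\hat c(w)-c(w)|\ge k/5\big]\le2e^{-k^2\mu'^2/(200L)}+2e^{-kqT'/500}. \tag{4}$$
Write $z=k\mu'/\sqrt L$. Since $kqT'=k\mu'\sigma\sqrt{T'}\ge z$, the right side is at most $4e^{-z/500}$ when $z\ge1$.

*Sampling.* Let $E$ be the event that $S_0$ contains a gram of $s$. The secret has $m-\ell+1\ge m/2$ gram positions. Reveal these grams from left to right, together with their membership in $S_0$. Each differs from all earlier ones with conditional probability at least $1-m/V\ge1/2$, because its last token is fresh. If it does, it lies in $S_0$ with probability $\pi$. Hence $\Pr[E^c]\le e^{-\pi m/4}$. Since $E$ is certain when $\pi=1$,
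$$\Pr[E]\ge1-e^{-\theta/4}. \tag{5}$$
From now on, condition on $s$ and $E$. The examples remain independent.

*Typical data.* Call an occurrence of a gram *stray* unless it lies entirely inside a planted window. Call the data *typical* if both of the following hold:

- For every gram, at most $k/10$ examples contain a stray occurrence of it.
- For each of the $2m$ positions within distance $m$ outside the planted window, measured relative to that window, no token occurs there in more than $k/10$ hosts.

A fixed gram occurs in a non-host with probability at most $NV^{-\ell}$. An occurrence that protrudes $j$ tokens from a planted window has probability at most $V^{-j}$, so a host has a stray occurrence with probability at most $NV^{-\ell}+4/V$.

Each count in either condition is thus a sum of independent indicators with mean at most $1+4k/V\le k/100$. By the Chernoff bound, it exceeds $k/10$ with probability at most $(e/10)^{k/10}$. There are at most $V^\ell+2mV\le2(nV)^2$ counts. By (3), the data are atypical with probability at most $1/20$.

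Fix typical data. Every key in every phase then has $c(w)\le1.1k$, so (4) applies. Every gram that does not occur in $s$ has $c(w)\le0.1k$.

*Elimination.* If $D\ge1$, then $4^D<4N\pi\le4N\theta/m$. The value of $z$ in round $j<D$ therefore satisfies
$$z_j^2\ge\frac{k^2\mu^2\,2^{-j}/8}{1000\cdot4^{D-j}}\ge\frac{2^ja}{32000\,\theta}\ge\frac{2^jC_0}{32000}.$$
Choose $C_0$ so that the probability in (4) is at most $2^{-j}/40$ in every round $j$. A gram not occurring in $s$ then survives each round with conditional probability at most $1/8$. It belongs to $S_j$ with probability at most $\pi8^{-j}$.

Given $E$, the expected number of grams of $s$ in $S_0$ is at most $1+m\pi\le11$, as one sees by conditioning on the first selected gram. The expected number of distinct grams of any host in $S_j$ is thus at most $11+4^D8^{-j}$.

Call a level $j\in\{0,\dots,D\}$ *crowded* if more than $k/2$ hosts exceed the cap $L_j$. Two applications of Markov's inequality bound the probability that some level is crowded by
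$$\sum_{j=0}^D\frac{2\,(11+4^D8^{-j})}{1000\cdot4^{D-j}}\le\frac2{1000}\Big(\frac{44}3+2\Big)<\frac1{20}.$$

Let $w_0$ be the first gram of $s$ in $S_0$. If $w_0\in S_j$ and level $j$ is not crowded, then $c(w_0)\ge k/2$. The probability that $w_0$ is eliminated at an uncrowded level is therefore at most $\sum_j2^{-j}/40\le1/20$.

*The last two stages.* Here $T'\ge T/5$. Stage 3 has cap $1000$ and $V^\ell$ keys. Stage 4 has cap at most $3m$ and at most $V^3$ keys. The two exponents in (4) are at least
$$\frac{Cm\log V}{1000L}\qquad\text{and}\qquad\frac{k\mu\sqrt T}{2500}\ge\frac{C\sqrt{m\log V\cdot\log(nV)}}{2500}.$$
Recall that $\ell\log V\le\min\{m\log V,\,2\log(nV)\}$. In each stage, both exponents are therefore at least $\Omega(C)$ times the logarithm of the number of keys. For large $C$, all estimates in both stages have error below $k/5$, except with probability $1/20$.

Suppose none of the four failures occurs. In stage 3, $w_0$ has estimate above $0.3k$, and every gram not occurring in $s$ has estimate below $0.3k$. So $w^*$ occurs in $s$.

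At least $0.9k$ hosts have no stray occurrence of $w^*$, and all of them align at the same position within $s$. The $m$ pairs that spell $s$ thus have counts at least $0.9k$. Any other pair has count at most $0.2k$: at most $0.1k$ from examples with a stray occurrence, and at most $0.1k$ from the second condition on typical data. Stage 4 therefore outputs exactly $s$.

By (5), the success probability is at least $0.8(1-e^{-\theta/4})=\Omega(\min\{1,a\})$. If $a\ge C\ge10C_0$, then $\theta=10$ and this bound exceeds $2/3$. □

### 5.2 Counting the Repetitions

**Corollary 2.** *In the setting of Section 4, assume (3). Let $p^*$ be the supremum of the extraction probability over all guesses and all runs with parameters $(T,q,\sigma)$.*

*(a) If $k^2\mu^2\ge Cm\log V$, then*
$$p^*=\Theta\big(\min\{1,\;k^2\mu^2m/N\}\big).$$

*(b) There is an absolute constant $c>0$ such that $p^*\le1/3$ when $k^2\mu^2\le c(N/m+m\log V)$, and $p^*\ge2/3$ when $k^2\mu^2\ge C(N/m+m\log V)$.*

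*Proof.* Part (a) follows from Theorem 3 and Corollary 1(a), since $V^{-m}\le1/N\le a$. The second half of (b) is Theorem 3. For the first half, either $a\le2c$ or $k^2\mu^2\le2cm\log V$. Apply Corollary 1(a) in the first case and Theorem 2 in the second. □

**The most vulnerable length.** Suppose that $n$ and $V$ are polynomial in $N$, that $\mu\le1$, and that $N$ is large. The condition on $k$ in (3) then holds automatically at the threshold. The sum $N/m+m\log V$ is smallest at $m\asymp\sqrt{N/\log V}$, where extraction takes
$$k=\Theta\big((N\log V)^{1/4}/\mu\big)$$
repetitions. By Theorem 2, a non-adaptive run needs $\Omega(\sqrt{N\log V}/\mu)$ repetitions at every length. Iterative training can thus reveal a repeated secret polynomially sooner than any fixed Gaussian histogram with the same privacy parameter.

**Other private algorithms.** Let $c(w)$ now be the number of examples containing an $m$-token string $w$. The exponential mechanism (McSherry and Talwar, 2007) outputs $w$ with probability proportional to $e^{\mu c(w)}$. It is $\mu$-DP in the pure sense under adding or removing an example.

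An occurrence of $w\ne s$ has a stray first or last gram. On typical data, therefore, $c(w)\le0.2k$ for all $w\neq s$, while $c(s)\ge k$. The mechanism then errs with probability at most $V^me^{-0.8\mu k}$. Under (3), $k=O(m\log V/\mu)$ repetitions suffice. For short secrets this is far below $\sqrt{N/m}/\mu$, so Theorem 1 cannot be deduced from the privacy parameter alone.

## 6 Discussion and Future Work

We have determined how often a secret that resembles its surroundings must be repeated before DP-SGD can reveal it. The surrounding text supplies protection that worst-case accounting misses, and this protection holds for every architecture.

The result has limits. The guarantee averages over the secret and the surrounding text, and assumes that the adversary does not know this text, apart from the one host in Corollary 1(b). It also requires the secret to blend in. The canaries of Hoory et al. (2021) are random word pieces placed in clinical prose, so a suitable model could locate them directly, and Theorem 1 does not certify their measurements. Finally, our attack changes the loss between phases and has large constants. It shows that no better bound holds for all runs, and makes no claim about what an ordinary transformer learns.

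Two questions remain. We have not determined how quickly exposure grows beyond the threshold. It would also be useful to estimate $\eta$ for real corpora, which would turn Theorem 1 into a numerical guarantee for repeated names and identifiers.

## References

M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. 2016. Deep learning with differential privacy. In *CCS*.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. 2004. An information statistics approach to data stream and communication complexity. *JCSS*, 68(4).

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. 2016. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*.

Z. Bu, J. Dong, Q. Long, and W. J. Su. 2020. Deep learning with Gaussian differential privacy. *Harvard Data Science Review*, 2(3).

N. Carlini, C. Liu, Ú. Erlingsson, J. Kos, and D. Song. 2019. The secret sharer: Evaluating and testing unintended memorization in neural networks. In *USENIX Security*.

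J. Dong, A. Roth, and W. J. Su. 2022. Gaussian differential privacy. *JRSS B*, 84(1).

C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. 2006. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*.

A. Ganesh. 2024. Tight group-level DP guarantees for DP-SGD with sampling via mixture of Gaussians mechanisms. arXiv:2401.10294.

A. Ganesh et al. 2025. Hush! Protecting secrets during model training: An indistinguishability approach. arXiv:2506.00201.

J. Håstad and A. Wigderson. 2007. The randomized communication complexity of set disjointness. *Theory of Computing*, 3.

J. Haupt, R. Castro, and R. Nowak. 2011. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory*, 57(9).

J. Hayes, S. Mahloujifar, and B. Balle. 2023. Bounding training data reconstruction in DP-SGD. arXiv:2302.07225.

S. Hoory, A. Feder, A. Tendler, et al. 2021. Learning and evaluating a differentially private pre-trained language model. In *Findings of EMNLP*, pages 1178–1189.

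T. S. Jayram. 2009. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX–RANDOM*.

N. Kandpal, E. Wallace, and C. Raffel. 2022. Deduplicating training data mitigates privacy risks in language models. In *ICML*.

U. Manber. 1994. Finding similar files in a large file system. In *USENIX Winter*.

F. McSherry and K. Talwar. 2007. Mechanism design via differential privacy. In *FOCS*.

A. Noor, K. Lyu, and H. Jiang. 2026. Frequency-conditioned privacy auditing of fine-tuned language models. arXiv:2611.31581.

P. Stock, I. Shilov, I. Mironov, and A. Sablayrolles. 2022. Defending against reconstruction attacks with Rényi differential privacy. arXiv:2202.07623.

M. Swanberg et al. 2025. A unified framework for adversary-aware differential privacy bounds. arXiv:2507.08158.

Z. Zhao, A. Schwarzschild, C. Meehan, K. Lee, Z. Feng, and D. Sam. 2026. Exploring the empirical privacy landscape of synthetic data. arXiv:2610.22659.

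## A Standard facts about information

We use the chain rule and data processing for divergences and mutual information, together with the following facts.

**(F1)** $2H^2(P,P')\le\mathrm{KL}(P\|P')\le\chi^2(P\|P')$.

**(F2)** If $0\le F\le1$, then $|\sqrt{\mathbb E_PF}-\sqrt{\mathbb E_{P'}F}|\le\sqrt2\,H(P,P')$. This is the triangle inequality in $L^2$ for $\sqrt{F\,dP}$ and $\sqrt{F\,dP'}$. For two joint laws with the same first marginal, $H^2$ is the average of the conditional $H^2$.

**(F3)** For every fixed law $\nu$, we have $I(X;Z)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(Z\mid X)\|\nu)$. Equality holds when $\nu$ is the law of $Z$.

**(F4)** If the $X_i$ are independent, then $\sum_iI(X_i;Z)\le I(X_1,\dots,X_k;Z)$. If the $Z_i$ are independent given $X$, then $I(X;Z_1,\dots,Z_k)\le\sum_iI(X;Z_i)$.

**(F5)** Write $G_g=\mathcal N(g,\tau^2I)$. Then
$$\mathrm{KL}(G_g\|G_0)=\frac{\|g\|^2}{2\tau^2},\qquad\chi^2\big((1-\rho)G_0+\rho G_g\,\big\|\,G_0\big)=\rho^2\big(e^{\|g\|^2/\tau^2}-1\big).$$

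**(F6)** (Fano.) If $s$ is uniform on $M$ values, any guess based on $Y$ is correct with probability at most $(I(s;Y)+\log2)/\log M$.

## B Proof of Lemma 3

The argument is Jayram's (2009).

Given the blackboard so far, each message depends on only one host. For fixed hosts, the density of a transcript $\omega$ with respect to $\Pi^*$ therefore has the form $\prod_if_i(\omega,x_i)$. Averaging over independent hosts, the density of $\Pi^s_B$ is
$$\prod_{i\in B}\mathbb E_{x\sim P_s}f_i(\omega,x)\ \prod_{i\notin B}\mathbb E_{x\sim P}f_i(\omega,x).$$
Let $\psi_B$ be its square root, a unit vector in $L^2(\Pi^*)$. Put
$$h(B)=H^2(\Pi^s_B,\Pi_\emptyset)=\tfrac12\|\psi_B-\psi_\emptyset\|^2 .$$
For disjoint $B$ and $B'$, the product formula gives $\psi_B\psi_{B'}=\psi_{B\cup B'}\psi_\emptyset$. Hence $h(B\cup B')=\frac12\|\psi_B-\psi_{B'}\|^2$.

Partition $[k]$ into an even number $M$ of possibly empty sets $B_1,\dots,B_M$. Any vectors satisfy $\sum_{i<j}\|v_i-v_j\|^2\le M\sum_i\|v_i\|^2$. Taking $v_i=\psi_{B_i}-\psi_\emptyset$ gives
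$$\sum_{i<j}h(B_i\cup B_j)\le M\sum_ih(B_i).$$
A uniform perfect matching of the parts contains each pair with probability $1/(M-1)$. Some way of merging the parts in pairs therefore multiplies $\sum_ih(B_i)$ by at most $M/(M-1)$.

Start with the singletons, padded with empty sets up to a power of two, and merge until one part remains. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<3.5$. □
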